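# Pickands Estimators for the Extreme Value Index at High Confidence Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $\gamma\ne-1/2$ and under a second-order condition, adaptive generalized Pickands estimators based on $k$ upper order statistics are known to be asymptotically normal with variance $V(\gamma)/k$, where $V(\gamma)=\max\{\gamma^2,(1+\gamma)^2\}$. This approximation is extended from fixed probabilities to probabilities as small as $e^{-o(k)}$. For independent samples, one explicit, location and scale invariant estimator has the Gaussian tail exponent throughout that range. The result is locally uniform in $\gamma\in\mathbb R$ and requires that the departure from a generalized Pareto tail be negligible relative to the deviation considered. Under the same proviso, the best first-order margins of confidence bounds with error probability $e^{-L}$, $1\ll L\ll k$, are determined among all procedures. They are attained by explicit formulas, for $\gamma=0$ only at exactly exponential tails. For $-1/2<\gamma<0$ there is a transition at $L\asymp k^{1+2\gamma}$, beyond which the lower margin is governed by $\gamma^2$ instead of $(1+\gamma)^2$. Optimal confidence sets are also found for $L\sim\lambda k$, $0<\lambda<1$.

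*AMS Subject Classification:* primary 62G32; secondary 62G15, 62G20, 60F10

*Keywords:* Pickands estimator; Extreme value index; Moderate deviations; Confidence bound; Strong approximation

## 1 Introduction

The extreme value index $\gamma$ of a distribution function (d.f.) $F$ governs extrapolation beyond the largest observation. Statements about $\gamma$ must sometimes be made with a very small probability of error, for instance when many tails are examined simultaneously. A central limit theorem gives no control over such probabilities. We extend the efficiency theory of Pickands estimators to this situation, and find that the classical efficiency bound is then only partly correct.

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an independent sample from $F$, and let $U(x)=\inf\{y:F(y)\ge1-1/x\}$ for $x>1$. Put $h_\gamma(y)=(y^\gamma-1)/\gamma$, with $h_0=\log$. We write $F\in D(G_\gamma)$ if $\{U(xy)-U(x)\}/a(x)\to h_\gamma(y)$ as $x\to\infty$, for all $y>0$ and some positive function $a$. The generalized Pareto distribution (GPD) $H_\gamma$ is the law with $U=h_\gamma$.

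The estimator of Pickands (1975) was refined by Drees (1995) and embedded by Segers (2002) in a family of linear combinations of log-spacings. The main result of the latter paper (Theorem 4.2 and Corollary 4.3) provides adaptive members of that family such that

$$k^{1/2}(\widehat\gamma-\gamma)\Rightarrow N(0,V(\gamma)),\qquad V(\gamma)=\gamma^2+(1+2\gamma)_+ . \tag{1.1}$$

It assumes $\gamma\neq-1/2$, a second-order condition on the density of $U$, and negligible bias. The variance $V(\gamma)$ is the smallest possible for the smooth invariant tail functionals of Drees (1998). Maximum likelihood attains it for $\gamma>-1$; see Smith (1987), Drees, Ferreira and de Haan (2004) and Zhou (2010).

The closest results on small probabilities concern the Hill estimator, and hence require $\gamma>0$ and are not location invariant. Boucheron and Thomas (2015) prove concentration inequalities for it. Gösgens, van Parys and Zwart (2026) study conservative versions on the moderate and large deviation scales, and prove large deviation optimality among scale invariant estimators. We know of no counterpart with sharp constants for an arbitrary real index.

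We improve on (1.1) in three steps.

1. We construct an estimator whose Gaussian approximation has an exponentially negligible error (Theorem 3.3). For $k^{-1/2}\ll y\ll1$ and bias $o(y)$, it satisfies $\log P(|\widehat\gamma-\gamma|>y)\sim-ky^2/\{2V(\gamma)\}$, locally uniformly in $\gamma\in\mathbb R$. Segers's optimal weights need not have this property (Example 3.5).

2. For error probability $e^{-L}$, with $1\ll L\ll k$, put $\varepsilon=(2L/k)^{1/2}$ and suppose that the bias is $o(\varepsilon)$. Then (1.1) suggests an interval of length $2V(\gamma)^{1/2}\varepsilon$. We determine the best length possible (Theorems 4.1 and 4.2). If $-1/2<\gamma<0$ and $L\gg k^{1+2\gamma}$, it is $\varepsilon$ instead of $2(1+\gamma)\varepsilon$.

3. For $L\sim\lambda k$, with $0<\lambda<1$ and $k/n\to0$, we identify the indices that a confidence set can exclude, apart from a boundary case (Theorem 4.5). The bias need only tend to zero.

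Several ingredients are borrowed. Our weights are tapered limits of Segers's optimal ones, and like him we use the Hungarian construction. The auxiliary statistic (2.2) is a version of the estimator of Falk (1995). Merging procedures designed for different confidence levels is an idea used for the mean by Devroye et al. (2016). The lower bounds use the change of measure familiar from Bahadur (1960), and the sets in Theorem 4.5 follow the principle of Hoeffding (1965).

Section 2 defines the estimators, Section 3 gives their large sample behavior, and Section 4 treats confidence bounds. Proofs are collected in Appendices A and B.

## 2 Description of the Estimators

Why should an efficient estimator have poor tails? Efficiency calls for spacings far out in the sample. Those spacings rest on few observations, and so they are atypical with comparatively high probability. We therefore bring them in by stages and limit the influence of each stage.

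Throughout, $1\le k\le n$, and

$$\delta=|\gamma+1/2|-1/2,\qquad s=(1+2\gamma)_+ ,$$

so that $V(\gamma)=(1+\delta)^2=\gamma^2+s$. Define the probability density

$$\nu_\gamma(u)=(1+\delta)\,e^{-u}\int_0^ue^{-\delta v}\,dv,\qquad u\ge0 .$$

It is the limit, as $c\uparrow1$, of Segers's $\lambda_{c,\gamma}(0,e^{-u}]$.

A *resolution* is a number $M\in\{2,4,8,\dots\}$. Given $M$, put

$$u_i=i/M,\qquad k_i=\lceil ke^{-u_i}\rceil,\qquad Q_i=X_{n-k_i+1,n},\qquad 1\le i\le M^2 .$$

For $2\le i\le M^2-1$, consider the Pickands estimators

$$P_{M,i}=M\log\frac{Q_{i+1}-Q_i}{Q_i-Q_{i-1}},$$

set to zero if a spacing vanishes. For the same $i$, let the weights $\nu_{M,i}(\gamma)$ be proportional to $\nu_\gamma(u_i)(1-u_i/M)$ and sum to one. Put

$$T_2=P_{2,2},\qquad T_M=\sum_{i=2}^{M^2-1}\nu_{M,i}(T_2)\,P_{M,i}\quad\text{for }M\ge4 .$$

Up to the rounding of ranks, $T_M$ is an adaptive generalized Pickands estimator with $c=e^{-1/M}$.

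**Definition 2.1** *With $[x]_b=\max\{-b,\min(x,b)\}$, the clipped Pickands estimator is*

$$\widehat\gamma=T_2+\sum_{4\le M\le\log k}\big[T_M-T_{M/2}\big]_{e^{-3M}}, \tag{2.1}$$

*where $M$ runs over the resolutions.*

No confidence level enters (2.1). The clipping constants are chosen for convenience in the proofs and have not been tuned for small samples.

The confidence bounds will use one more statistic. Let $\pi_{M,i}$, for $1\le i\le M^2-1$, be proportional to $e^{-u_i}$ and sum to one. For $\theta>Q_{M^2}$ put

$$A_M(\theta)=M\sum_{i=1}^{M^2-1}\pi_{M,i}\log\frac{\theta-Q_{i+1}}{\theta-Q_i}, \tag{2.2}$$

and put $A_M(Q_{M^2})=-\infty$. The function $A_M$ is nonpositive and nondecreasing. Both $\widehat\gamma$ and $A_M(X_{n,n})$ are location and scale invariant.

## 3 Large Sample Properties

### 3.1 Tail Conditions

Write $Q(t)=U(n/(kt))$. For $0<t<1$, let $\omega_\gamma(t)=t^{-\gamma-1/4}$ if $\gamma\ge0$, and $\omega_\gamma(t)=\min(1,t^{-\gamma-1/4})$ if $\gamma<0$.

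**Condition 3.1** *The d.f. $F$ belongs to $\mathcal F(\gamma,\eta)=\mathcal F_{n,k}(\gamma,\eta)$ if, for some $a>0$ and $b\in\mathbb R$,*

$$\left|\frac{Q(t)-b}{a}-h_\gamma(1/t)\right|\le\eta\,\omega_\gamma(t),\qquad 0<t<1. \tag{3.1}$$

Only the upper fraction $k/n$ of the distribution is restricted, and no density is required. The class $\mathcal F(\gamma,0)$ consists of the laws whose upper fraction is exactly generalized Pareto.

For comparison, Segers's Condition 3.2 requires $U$ to be eventually absolutely continuous, with $a(x)=xU'(x)$ satisfying

$$\frac{\log a(xy)-\log a(x)-\gamma\log y}{A(x)}\to d\,h_\rho(y),\qquad y>0, \tag{3.2}$$

where $d\in\mathbb R$ and $A\to0$ is regularly varying with index $\rho\le0$.

**Lemma 3.2** *Let $k\to\infty$ and $k/n\to0$. If $F\in D(G_\gamma)$, then $F\in\mathcal F(\gamma,\eta_n)$ eventually, for some $\eta_n\to0$. Under (3.2) one may take $\eta_n=O(A(n/k))$, and $\eta_n=o(A(n/k))$ if $d=0$.*

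In particular, the assumptions of Segers's Theorem 4.2 give $k^{1/2}\eta_n\to0$.

### 3.2 Gaussian Approximation

Let $S_j=\xi_1+\dots+\xi_j$, with $\xi_i$ independent standard exponential variables. We realize the order statistics as

$$X_{n-j+1,n}=Q(t_j),\qquad t_j=\frac{nS_j}{kS_{n+1}},\qquad 1\le j\le n. \tag{3.3}$$

**Theorem 3.3** *For every $\Gamma>0$ there are $C,x_0>0$ with the following property. Let $|\gamma|\le\Gamma$, $\eta\le x_0$ and $F\in\mathcal F(\gamma,\eta)$. On a suitable probability space there is a standard normal variable $N$ such that, for all $x\in[k^{-1/2},x_0]$,*

$$P\left(\Big|\widehat\gamma-\gamma-\{V(\gamma)/k\}^{1/2}N\Big|>\frac{Cx}{\sqrt{\log(1/x)}}+C\eta\right)\le e^{-kx^2}.$$

**Corollary 3.4** *Let $k\to\infty$. Statements (i) and (ii) hold uniformly over $|\gamma|\le\Gamma$ and $F\in\mathcal F(\gamma,\eta_n)$.*

(i) *If $k^{1/2}\eta_n\to0$, then (1.1) holds.*

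(ii) *If $y_n\to0$, $k^{1/2}y_n\to\infty$ and $\eta_n=o(y_n)$, then for either sign,*

$$\log P\big(\pm(\widehat\gamma-\gamma)>y_n\big)\sim-\frac{ky_n^2}{2V(\gamma)} .$$

(iii) *If $F\in D(G_\gamma)$ and $k/n\to0$, then*

$$\lim_{y\downarrow0}\,\limsup_{n\to\infty}\left|\frac{\log P(|\widehat\gamma-\gamma|>y)}{ky^2}+\frac1{2V(\gamma)}\right|=0 .$$

**Example 3.5** Let $F=H_\gamma$ with $-1<\gamma<0$ and $\gamma\ne-1/2$, so that $-1/2<\delta<0$. Let $k\to\infty$ with $k/n\to0$, and let $T$ be Segers's estimator with fixed $c\in[1/2,1)$ and the optimal measure $\lambda_{c,\gamma}$. The sample maximum enters $T$ only through $\log(X_{n,n}-X_{n-1,n})$, with weight $w=\lambda_{c,\gamma}(0,1/k]\asymp k^{-1-\delta}$. Hence

$$T=T'+w\log h_\gamma(e^{E}),$$

where $E=\log(t_2/t_1)$ is standard exponential and independent of $T'$. His Corollary 3.7 gives $T'-\gamma=O_p(k^{-1/2})$. Since $h_\gamma(e^E)\le E$, whenever $k^{1/2}y_n\to\infty$ we eventually have

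$$P(T<\gamma-y_n)\ge\tfrac12P(E<e^{-2y_n/w})\ge\tfrac14e^{-2y_n/w}.$$

If $y_n/k^\delta\to\infty$, the logarithm of this probability is $o(ky_n^2)$. Thus $T$ does not satisfy Corollary 3.4(ii) with any finite variance.

## 4 Optimal Confidence Bounds

How close to $\gamma$ can a bound be if it is allowed to fail with probability $e^{-L}$ only?

### 4.1 Subexponential Error Probabilities

For $y\in[-\infty,\infty]$, define

$$\mu(\gamma,y)=\max\big\{|\gamma|v_1+\sqrt s\,v_2:\ v_1^2+v_2^2\le1,\ \sqrt s\,v_2\le y_+\big\}. \tag{4.1}$$

Explicitly,

$$\mu(\gamma,y)=\begin{cases}y_++|\gamma|\,(1-y_+^2/s)^{1/2},&\text{if }\gamma>-1/2\text{ and }y\le s/(1+\gamma),\\ V(\gamma)^{1/2},&\text{otherwise.}\end{cases}$$

As $y$ grows, $\mu(\gamma,y)$ rises from $|\gamma|$ to $V(\gamma)^{1/2}$.

Put $\varepsilon=(2L/k)^{1/2}$, assumed small. Let $M$ be the largest resolution not exceeding $\frac14\log(1/\varepsilon)$, and let $\check\gamma=A_M(X_{n,n})$. Given $\vartheta>0$, define

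$$\widehat\gamma^{\,+}=\widehat\gamma+\varepsilon\big\{V(\widehat\gamma)^{1/2}+\vartheta\big\},\qquad \widehat\gamma^{\,-}=\widehat\gamma-\varepsilon\Big\{\mu\Big(\widehat\gamma,\frac{\widehat\gamma-\check\gamma}{\varepsilon}\Big)+\vartheta\Big\}.$$

The reason for the asymmetry is as follows. For $\gamma<0$, the error of $\widehat\gamma$ has two asymptotically independent parts. One has variance $\gamma^2/k$ and would remain if the right endpoint were known. The other has variance $s/k$ and comes from the unknown endpoint. The endpoint is never smaller than $X_{n,n}$, so the data bound the second part on one side at no cost in probability. This is the linear constraint in (4.1).

The size of the gain is described by

$$G=\frac1{(1+\gamma)\,h_{-\gamma}(1/t_1)}$$

if $\gamma>-1/2$ and $t_1<1$, and by $G=\infty$ otherwise.

**Theorem 4.1** *Let $L\to\infty$, $L/k\to0$ and $\eta_n=o(\varepsilon)$. Let $\vartheta\to0$ so slowly that*

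$$\kappa:=\{\log(1/\varepsilon)\}^{-1/4}+\eta_n/\varepsilon+1/L=o(\vartheta).$$

(i) *For every $\Gamma$ and all large $n$, we have $P(\widehat\gamma^{\,-}\le\gamma\le\widehat\gamma^{\,+})\ge1-e^{-L}$ for all $|\gamma|\le\Gamma$ and $F\in\mathcal F(\gamma,\eta_n)$.*

(ii) *Fix $\gamma$ and let $F=F_n\in\mathcal F(\gamma,\eta_n)$. If $\gamma=0$, assume that $F_n\in\mathcal F(0,0)$. Then*

$$\frac{\widehat\gamma^{\,+}-\gamma}{\varepsilon}=V(\gamma)^{1/2}+o_p(1),\qquad\frac{\gamma-\widehat\gamma^{\,-}}{\varepsilon}=\mu(\gamma,G/\varepsilon)+o_p(1).$$

Neither margin can be reduced. The competitors below may use the whole sample, need not be invariant, and need only be valid for exact generalized Pareto tails.

**Theorem 4.2** *Fix $\gamma\in\mathbb R$, and let $L\to\infty$ and $L/k\to0$. Let $T_n^-$ and $T_n^+$ be statistics such that, for large $n$,*

$$P_F(T_n^->\gamma')\le e^{-L},\qquad P_F(T_n^+<\gamma')\le e^{-L}$$

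*for all $\gamma'$ in a fixed neighborhood of $\gamma$ and all $F\in\mathcal F(\gamma',0)$. Then, under any $F_n\in\mathcal F(\gamma,0)$,*

$$\frac{T_n^+-\gamma}{\varepsilon}\ge V(\gamma)^{1/2}-o_p(1),\qquad\frac{\gamma-T_n^-}{\varepsilon}\ge\mu(\gamma,G/\varepsilon)-o_p(1).$$

**Corollary 4.3** *In Theorem 4.1(ii), let $-1/2<\gamma<0$ and $k^{1+2\gamma}/(2L)\to\beta\in[0,\infty]$. Then*

$$\frac{\widehat\gamma^{\,+}-\widehat\gamma^{\,-}}{\varepsilon}\Rightarrow1+\gamma+\mu\Big(\gamma,\frac{|\gamma|}{1+\gamma}\,\beta^{1/2}\,\xi_1^{|\gamma|}\Big).$$

*The limit equals $2(1+\gamma)$ if $\beta=\infty$ and equals $1$ if $\beta=0$.*

**Remark 4.4** No estimator $T$ satisfies Corollary 3.4(ii) with $V$ replaced by a positive continuous function $V'$ that is smaller at some $\gamma$. Otherwise, for $V'(\gamma)<v<V(\gamma)$, the upper bound $T+\varepsilon v^{1/2}$ would contradict Theorem 4.2. So $V(\gamma)$ remains optimal for point estimators controlled in both tails, although it is not optimal for confidence intervals.

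### 4.2 Exponential Error Probabilities

Let $\mathrm{KL}$ denote Kullback–Leibler divergence, and put

$$J(\gamma,\gamma')=\inf_{\sigma>0}\mathrm{KL}\big(H_\gamma\,\|\,H_{\gamma'}(\cdot/\sigma)\big).$$

Call random sets $C_n$ *valid at tolerance $\eta_n$* if, for large $n$, we have $P_F(\gamma'\notin C_n)\le e^{-L}$ for all $\gamma'\in\mathbb R$ and $F\in\mathcal F(\gamma',\eta_n)$.

**Theorem 4.5** *Let $k\to\infty$, $k/n\to0$, $L/k\to\lambda\in(0,1)$ and $\eta_n\to0$.*

(i) *There are location and scale invariant sets $C_n$, valid at tolerance $\eta_n$, such that $P(\gamma'\in C_n)\to0$ under any $F_n\in\mathcal F(\gamma,\eta_n)$ whenever $1-e^{-J(\gamma,\gamma')}>\lambda$.*

(ii) *If $C_n$ is valid at tolerance $0$, then $P(\gamma'\in C_n)\to1$ under any $F_n\in\mathcal F(\gamma,0)$ whenever $1-e^{-J(\gamma,\gamma')}<\lambda$.*

## A Proofs

Theorem 3.3 is proved in Appendix B, which does not depend on this appendix. After an affine transformation we may take $a=1$ and $b=0$ in (3.1). For $\gamma<0$, the right endpoint $\theta_F=Q(0+)$ is then finite.

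**Proof of Lemma 3.2.** If $F\in D(G_\gamma)$, there is a function $a_0>0$ such that, for every $\zeta>0$,

$$\sup_{y\ge1}y^{-\gamma-\zeta}\left|\frac{U(xy)-U(x)}{a_0(x)}-h_\gamma(y)\right|\to0,\qquad x\to\infty$$

(Drees, 1998; de Haan and Ferreira, 2006, Theorem B.2.18). Take $x=n/k$, with $\zeta=1/4$ if $\gamma\ge0$ and $\zeta=\min(1/4,|\gamma|)$ otherwise.

Now assume (3.2), and write $R(y)=a(xy)/\{y^\gamma a(x)\}$. Lemma B.3 of Segers (2002) states that $y^{-\zeta}|\log R(y)/A(x)-dh_\rho(y)|\to0$ uniformly in $y\ge1$. Hence $|\log R(y)|\le A'y^\zeta$, with $A'=\{|d|/\zeta+o(1)\}A(x)$. Potter's bound $R(y)\le2y^\zeta$ then gives $|R(y)-1|\le2A'y^{2\zeta}$ for large $x$.

The derivative of $y\mapsto U(xy)/a(x)$ is $y^{\gamma-1}R(y)$. If $\gamma\ge0$, integrate it from $1$, with $\zeta=1/8$ and $b=U(x)$. If $\gamma<0$, integrate it from $\infty$, with $\zeta=\min(1/8,|\gamma|/4)$ and $b=U(\infty)-a(x)/|\gamma|$. In both cases (3.1) holds with $\eta=O(A')$. $\square$

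**Proof of Corollary 3.4.** For (i), apply Theorem 3.3 with $x=k^{-1/2}(\log k)^{1/4}$. For (ii) and (iii), take $x=y\{\log(1/y)\}^{1/4}$. The approximation error is then $O(y\{\log(1/y)\}^{-1/4}+\eta_n)$, outside an event of probability at most $\exp\{-ky^2\sqrt{\log(1/y)}\}$. Now use $\log P(N>z)\sim-z^2/2$, together with Lemma 3.2 for (iii). $\square$

We need two properties of $\mu$. By its explicit form, it is nondecreasing and $1$-Lipschitz in $y$. Also, with $s'=(1+2\gamma')_+$,

$$|\mu(\gamma,y)-\mu(\gamma',y)|\le|\gamma-\gamma'|+|\sqrt s-\sqrt{s'}|. \tag{A.1}$$

To see this, take a maximizer in (4.1) with $v_2\ge0$. If $s'>s$, multiply $v_2$ by $(s/s')^{1/2}$. The resulting point is feasible for $\gamma'$, and its value is smaller by at most the right-hand side of (A.1). Then exchange $\gamma$ and $\gamma'$.

**Proof of Theorem 4.1.** Take $x=\varepsilon\{\log(1/\varepsilon)\}^{1/4}$ and $\ell=\log(1/x)$. For large $n$, the resolution defining $\check\gamma$ lies in $(\ell/8,\ell/2]$. Appendix B provides independent standard normal variables $N_1,N_2$ and an event $\Omega_x$, with $P(\Omega_x^c)\le e^{-kx^2}\le e^{-L-1}$, on which

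$$\widehat\gamma-\gamma=k^{-1/2}(\gamma N_1+\sqrt sN_2)+O(\varepsilon\kappa), \tag{A.2}$$

$$A_M(\theta_F)-\gamma=k^{-1/2}\gamma N_1+O(\varepsilon\kappa)\qquad\text{if }\gamma<0. \tag{A.3}$$

See (B.9) and (B.6). The constants depend only on $\Gamma$.

(i) Intersect $\Omega_x$ with $\{N_1^2+N_2^2\le2L+2\}$. The complement of the intersection has probability at most $2e^{-L-1}<e^{-L}$. On the intersection,

$$\check\gamma\le\gamma+k^{-1/2}\gamma N_1+O(\varepsilon\kappa).$$

For $\gamma<0$ this follows from (A.3) and $X_{n,n}\le\theta_F$. For $\gamma\ge0$ it follows from $\check\gamma\le0$ and $k^{-1/2}|N_1|<1$.

The point $(v_1,v_2)=(N_1,N_2)/\sqrt{2L+2}$ lies in the unit disc, and

$$\frac{\widehat\gamma-\gamma}\varepsilon=\gamma v_1+\sqrt s\,v_2+O(\kappa),\qquad\frac{\widehat\gamma-\check\gamma}\varepsilon\ge\sqrt s\,v_2-O(\kappa).$$

By (4.1) and the two properties of $\mu$,

$$\gamma v_1+\sqrt s\,v_2\le\mu(\gamma,\sqrt s\,v_2)\le\mu\big(\widehat\gamma,(\widehat\gamma-\check\gamma)/\varepsilon\big)+O(\kappa).$$

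Also $\gamma v_1+\sqrt s\,v_2\ge-V(\gamma)^{1/2}=-V(\widehat\gamma)^{1/2}+O(\kappa)$. Since $\kappa=o(\vartheta)$, both confidence bounds hold.

(ii) By (A.2), $\widehat\gamma-\gamma=o_p(\varepsilon)$. This proves the assertion on $\widehat\gamma^{\,+}$. By (A.1), it also proves the one on $\widehat\gamma^{\,-}$ if $\gamma\le-1/2$. For $\gamma>-1/2$, it suffices to show that for each fixed $K>0$,

$$\min\{K,(\widehat\gamma-\check\gamma)/\varepsilon\}=\min\{K,G/\varepsilon\}+o_p(1). \tag{A.4}$$

If $\gamma>0$, then $\widehat\gamma-\check\gamma\ge\widehat\gamma$ and $G\ge\gamma/(1+\gamma)$, so both ratios tend to infinity.

Let $-1/2<\gamma<0$, and work on $\Omega_x$. By (B.4) and (B.8), the numbers $D_i=|\gamma|(\theta_F-Q_i)$ equal $e^{\gamma u_i}\{1+O(\ell xe^{M/2})\}$. The function

$$\Psi(R)=A_M(\theta_F)-A_M(\theta_F-R/|\gamma|)=M\sum_i\pi_{M,i}\log\frac{1-R/D_i}{1-R/D_{i+1}}$$

is nondecreasing. Since $e^M\le\varepsilon^{-1/4}$, we have, uniformly for $0\le R=O(\varepsilon)$,

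$$\Psi(R)=R\Big\{M\sum_i\pi_{M,i}(e^{-\gamma u_{i+1}}-e^{-\gamma u_i})+o(1)\Big\}=R\Big\{\frac{|\gamma|}{1+\gamma}+o(1)\Big\}.$$

Here the sum converges to $\int_0^\infty|\gamma|e^{-(1+\gamma)u}du$. By (A.2) and (A.3), $\widehat\gamma-\check\gamma=\Psi(R_n)+o_p(\varepsilon)$, where

$$R_n=|\gamma|(\theta_F-X_{n,n})=t_1^{|\gamma|}+O(\eta_n).$$

As $G=\{1+o_p(1)\}|\gamma|t_1^{|\gamma|}/(1+\gamma)$, the expansion and the monotonicity of $\Psi$ give (A.4).

Finally, let $F_n\in\mathcal F(0,0)$. On $\Omega_x$ we have $X_{n,n}=1/G=\{1+o_p(1)\}\log k$ and $Q_i=u_i+o(1/M)$, while $M\le\frac18\log k$. Therefore

$$\check\gamma=-\{1+o_p(1)\}\sum_i\frac{\pi_{M,i}}{1/G-u_i}=-\{1+o_p(1)\}G,$$

and (A.4) follows again. $\square$

**Proof of Theorem 4.2.** Under $F_n$, the number of positive observations is binomial with mean $k$, and hence equals $k\{1+o_p(1)\}$. Given that number, these observations are distributed as $h_\gamma(e^{E_j})$, with $E_j$ independent standard exponential. The largest $E_j$ is $\log(1/t_1)$.

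We construct alternatives in $\mathcal F(\gamma',0)$ by replacing the conditional survival function of the positive observations by $(1+\tau z)_+^{-1/\gamma'}$, leaving the rest of $F_n$ unchanged. Let $\Lambda_n$ be the logarithm of the likelihood ratio of the sample with respect to $F_n$. Throughout, $\gamma'=\gamma-\varepsilon m$ with $m$ fixed, and $0<\zeta<1$ is fixed. Note that $\varepsilon k^{-1/2}=o(\varepsilon^2)$ and $k\varepsilon^2/2=L$.

*Case $\gamma>-1/2$, $\gamma\ne0$.* Take $\tau=\gamma+\Delta$, with $\Delta=-(1+\gamma)\varepsilon d$ and $d$ fixed. Put $r=\gamma/\gamma'$ and $p_j=h_{-\gamma}(e^{E_j})$. Observation $j$ contributes

$$\log r-(r-1)E_j+\log(1+\Delta/\gamma)-(1+1/\gamma')\log(1+\Delta p_j) \tag{A.5}$$

to $\Lambda_n$. The first two moments of $p_j$ are $1/(1+\gamma)$ and $2/\{(1+\gamma)s\}$. For $z\ge\zeta-1$,

$$|\log(1+z)-z+z^2/2|\le C_\zeta z^2\min(1,|z|).$$

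Dominated convergence and the law of large numbers thus show that, on the event $B_n=\{\min_j(1+\Delta p_j)\ge\zeta\}$, the average of $\log(1+\Delta p_j)$ is

$$\frac{\Delta}{1+\gamma}-\frac{\Delta^2}{(1+\gamma)s}+o_p(\varepsilon^2).$$

Insert this in (A.5), and use $1+1/\gamma'=(1+\gamma)/\gamma+\varepsilon m/\gamma^2+O(\varepsilon^2)$. The linear terms cancel, and on $B_n$,

$$\frac{\Lambda_n}{L}=-\frac{m^2-2md+d^2(1+\gamma)^2/s}{\gamma^2}+o_p(1)=-\frac{(m-d)^2}{\gamma^2}-\frac{d^2}{s}+o_p(1).$$

*Case $\gamma=0$.* Take $d=m$ and $\tau=\gamma'(1+\gamma')$. Observation $j$ contributes

$$\log(1+\gamma')+E_j-(1+1/\gamma')\log(1+\tau E_j).$$

On $B_n=\{\min_j(1+\tau E_j)\ge\zeta\}$, expand the last logarithm to third order, with remainder at most $C_\zeta\tau^4E_j^4$. The average contribution is

$$\log(1+\gamma')+1-(1+\gamma')^2(1-\tau+2\tau^2)+o_p(\varepsilon^2)=-\gamma'^2/2+o_p(\varepsilon^2).$$

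Hence $\Lambda_n/L=-d^2+o_p(1)$ on $B_n$.

*Case $\gamma\le-1/2$.* Take $\tau=\gamma$. Then (A.5), with $\Delta=0$, gives $\Lambda_n/L=-m^2/\gamma^2+o_p(1)$. Let $B_n$ be the whole sample space.

In each case, suppose that the limit of $\Lambda_n/L$ on $B_n$ is $-(1-\zeta)^2$. For any event $D$ with probability at most $e^{-L}$ under the alternative,

$$P_{F_n}(D\cap B_n)\le P_{F_n}\big(D,\ \Lambda_n\ge-(1-\zeta)L\big)+o(1)\le e^{-\zeta L}+o(1)\to0. \tag{A.6}$$

For $\gamma\le-1/2$, take $m=\pm(1-\zeta)|\gamma|$, with $D=\{T_n^->\gamma'\}$ and $D=\{T_n^+<\gamma'\}$ respectively. Letting $\zeta\downarrow0$ proves both assertions.

For $\gamma>-1/2$, first take $(m,d)=-(1-\zeta)(1+\gamma,\,s/(1+\gamma))$. Then $B_n$ always occurs, and (A.6) yields the assertion on $T_n^+$. Next fix $y\in[0,s/(1+\gamma)]$ and take $(m,d)=(1-\zeta)(\mu(\gamma,y),y)$. Now $B_n$ contains $\{G\ge\varepsilon y\}$, so

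$$P_{F_n}\big(\gamma-T_n^-<(1-\zeta)\varepsilon\mu(\gamma,y),\ G\ge\varepsilon y\big)\to0 .$$

Apply this to a finite grid of mesh at most $\zeta$ in $[0,s/(1+\gamma)]$ that includes both ends. Since $\mu(\gamma,\cdot)$ is Lipschitz and is constant beyond this interval, letting $\zeta\downarrow0$ completes the proof. $\square$

**Proof of Corollary 4.3.** By (3.3), $kt_1\to\xi_1$ in probability. Substitute this in $G/\varepsilon$ and apply Theorem 4.1(ii). $\square$

**Proof of Theorem 4.5.** (i) Put $m=\lfloor\sqrt k\rfloor$ and $j_i=\lfloor ik/m\rfloor$, for $0\le i\le m$. Let $\mathcal T$ be the set of continuous, strictly increasing functions $\tau$ on $[0,1]$ that vanish at $0$ and are linear between the points $j_i/k$. Put

$$I(\tau)=\int_0^1\varphi(\tau'(r))\,dr,\qquad\varphi(z)=z-1-\log z .$$

First let $\tau$ interpolate the values $S_{j_i}/k$. Then $kI(\tau)$ is a sum of $m$ independent variables, each of which exceeds $y$ with probability at most $2e^{-y}$, by Chernoff's bound. Thus

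$$P\{kI(\tau)>y\}\le(2/\zeta)^me^{-(1-\zeta)y},\qquad0<\zeta<1.$$

Take $\zeta=k^{-1/4}$. Moreover, $I(c\tau)=I(\tau)+(c-1)\tau(1)-\log c$ and $\varphi(\tau(1))\le I(\tau)$, while $n/S_{n+1}=1+O(\sqrt{k/n})$ outside an event of probability $e^{-L}/2$. Hence there are $\lambda_n\to\lambda$ such that the interpolant of the $t_{j_i}$ has $I\le\lambda_n$ with probability at least $1-e^{-L}$.

Let $C_n$ consist of those $\gamma'$ for which there are $a>0$, $b\in\mathbb R$ and $\tau\in\mathcal T$, with $I(\tau)\le\lambda_n$, such that

$$\left|\frac{X_{n-j_i+1,n}-b}a-h_{\gamma'}\big(1/\tau(j_i/k)\big)\right|\le\eta_n\,\omega_{\gamma'}\big(\tau(j_i/k)\big) \tag{A.7}$$

whenever $i\ge1$ and $\tau(j_i/k)<1$. These sets are invariant, and they are valid by the choice of $\lambda_n$.

Use the same sequence $(S_j)$ for all $n$. Almost surely, $X_{n-j+1,n}\to h_\gamma(1/r)$ whenever $j/k\to r\in(0,1)$. Fix such an outcome, and suppose that $\gamma'\in C_n$ infinitely often, with witnesses $a_n,b_n,\tau_n$. It suffices to deduce that $1-e^{-J}\le\lambda$, where $J=J(\gamma,\gamma')$.

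By Helly's theorem, $\tau_n$ converges pointwise along a subsequence to a bounded nondecreasing function $\tau$. By Jensen's inequality, for every finite collection of nonoverlapping intervals,

$$\sum\Delta r\,\varphi(\Delta\tau/\Delta r)\le\lambda. \tag{A.8}$$

In particular, $\tau$ is strictly increasing. Also $r_0=\sup\{r\le1:\tau(r)<1\}$ is positive, because $r\varphi(1/r)\to1>\lambda$ as $r\downarrow0$.

Apply (A.7) near two continuity points of $\tau$ in $(0,r_0)$. It follows that $a_n$ and $b_n$ have finite limits $a>0$ and $b$. Consequently,

$$h_\gamma(1/r)=b+a\,h_{\gamma'}(1/\tau(r))$$

at all continuity points in $(0,r_0)$. Fix such a point $r$. For a suitable $\sigma>0$ and all continuity points $r'<r$, the survival functions of $H_\gamma$ and $H_{\gamma'}(\cdot/\sigma)$ at $h_\gamma(r/r')$ are then $r'/r$ and $\tau(r')/\tau(r)$.

For a partition of $[0,r]$ by such points, the sum in (A.8) therefore equals $r\varphi(\tau(r)/r)$ plus $r$ times the divergence between these two laws on the corresponding partition. Refining the partition, we can make the sum approach

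$$r\varphi(\tau(r)/r)+r\,\mathrm{KL}\big(H_\gamma\|H_{\gamma'}(\cdot/\sigma)\big)\ \ge\ r\varphi(\tau(r)/r)+rJ .$$

If $r_0=1$, this gives $J\le\lambda$, which suffices. If $r_0<1$, add an interval $[r,r'']$ with $r''>r_0$. Since $\tau(r'')\ge1$, it contributes at least $1-\tau(r)-o(1)$ as $r\uparrow r_0$ and $r''\downarrow r_0$. Since $\tau(r)<1$, we also have $r\varphi(\tau(r)/r)\ge\tau(r)-r+r\log r$. Hence

$$\lambda\ge1-r_0+r_0\log r_0+r_0J\ge1-e^{-J}.$$

(ii) Choose $\sigma$ such that $K=\mathrm{KL}(H_\gamma\|H_{\gamma'}(\cdot/\sigma))$ satisfies $1-e^{-K}<\lambda$. Put $r=e^{-K}$ and $z=h_\gamma(1/r)$. Under $F_n$, the level $z$ is exceeded with probability $rk/n$, and the excess has a GPD with scale $r^{-\gamma}$.

Define an alternative in $\mathcal F(\gamma',0)$ as follows. Keep the conditional law on $(-\infty,z]$, give $(z,\infty)$ probability $k/n$, and let the excess have d.f. $H_{\gamma'}(\cdot/(\sigma r^{-\gamma}))$. By the law of large numbers, under $F_n$,

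$$\Lambda_n/k\to-(1-r)+r\log(1/r)-rK=-(1-r)>-\lambda$$

in probability. The change of measure in (A.6), applied to $\{\gamma'\notin C_n\}$, finishes the proof. $\square$

## B Proof of Theorem 3.3

In this appendix, the constants in $O(\cdot)$ and $\lesssim$ depend only on $\Gamma$, and $x_0$ is sufficiently small in terms of $\Gamma$. We again take $a=1$ and $b=0$ in (3.1).

For functions on $[0,\infty)$, write $\langle f,g\rangle=\int f(u)g(u)e^u\,du$, with norm $\|\cdot\|$. Put

$$\nu=\nu_\gamma,\qquad f=\gamma\nu-\nu',\qquad f^\circ(u)=e^{-u}.$$

Given a resolution $M$, put $q=e^{\gamma/M}$ and $h=h_\gamma(e^{1/M})\asymp1/M$. For $M\ge4$ and $1\le i\le M^2-1$, define

$$f_{M,i}=\frac Mh\{q\,\nu_{M,i}(\gamma)-\nu_{M,i+1}(\gamma)\},\qquad f^\circ_{M,i}=M\pi_{M,i},$$

where $\nu_{M,1}=\nu_{M,M^2}=0$. Both arrays are set to zero at $i=0$ and $i=M^2$. Let $f_M$ and $f_M^\circ$ be the step functions that take these values on $[u_i,u_{i+1})$ and vanish elsewhere.

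**Lemma B.1** *We have $\|f\|^2=V(\gamma)$, $\|f^\circ\|=1$ and $\langle f,f^\circ\rangle=\gamma$. Moreover,*

$$\|f_M-f\|^2\lesssim\frac1M,\qquad\sum_{i=1}^{M^2}|f_{M,i}-f_{M,i-1}|\,e^{u_i/4}\lesssim1, \tag{B.1}$$

*and the same bounds hold for $f^\circ$.*

*Proof.* We have $\nu\lesssim e^{-u/2}$ and $\nu'=(1+\delta)(e^{-u}-\nu)$. Hence $\nu'$, $\nu''$, $f$ and $f'$ are all $O(e^{-u/2})$, and

$$f=s\nu-(1+\delta)f^\circ .$$

Now $\langle\nu,f^\circ\rangle=1$, and $\|\nu\|^2=2(1+\gamma)/s$ if $s>0$. The identities follow.

If $-1/2<\gamma\le-1/4$, then $\nu\lesssim e^{-(1+s)u/2}$. If $\gamma\ge-1/4$, then $\nu\lesssim e^{-3u/4}$. Since $s^2\int ue^{-su}du=1$ for $s>0$, we obtain, uniformly in $\gamma$,

$$\int_0^\infty uf(u)^2e^u\,du\lesssim1. \tag{B.2}$$

The normalizing sum $M^{-1}\sum_i\nu(u_i)(1-u_i/M)$ is bounded away from zero and equals $1+O(1/M)$. Taylor's formula therefore gives $f_{M,1}=O(1)$ and

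$$f_{M,i}=f(u_i)(1-u_i/M)+O(e^{-u_i/2}/M),\qquad2\le i\le M^2 .$$

This proves the second bound in (B.1). It also gives

$$\|f_M-f\|^2\lesssim\frac1M+\int_0^\infty f(u)^2\min(u/M,1)^2e^u\,du,$$

which is $O(1/M)$ by (B.2). For $f^\circ$, use $f^\circ_{M,i}=\{1+O(1/M)\}e^{-u_i}$. $\square$

We use the following result of Komlós, Major and Tusnády (1976). The sums $S_j$ and a standard Wiener process $W$ can be constructed on one space so that, for absolute constants $c_1,c_2,c_3>0$ and all $k$ and $y>0$,

$$P\Big(\max_{j\le k}|S_j-j-W(j)|>c_1\log k+y\Big)\le c_2e^{-c_3y}. \tag{B.3}$$

The process $Z(u)=-k^{-1/2}e^uW(ke^{-u})$ has covariance $e^{\min(u,u')}$. The Wiener integrals $Z[g]=\int_0^\infty g\,dZ$ thus have covariance $\langle\cdot,\cdot\rangle$. By Lemma B.1 we can write

$$Z[f^\circ]=N_1,\qquad Z[f]=\gamma N_1+\sqrt sN_2=V(\gamma)^{1/2}N,$$

where $N_1,N_2,N$ are standard normal, and $N_1$ and $N_2$ are independent. If $s=0$, take any such $N_2$. None of these variables depends on $x$.

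**Proposition B.2** *Let $k^{-1/2}\le x\le x_0$, $\eta\le x$ and $\ell=\log(1/x)$. There is an event $\Omega_x$, with $P(\Omega_x^c)\le e^{-kx^2}$, on which the following holds. For every resolution $M\le\ell/2$, the variables $z_i=\log(1/t_{k_i})$ are positive, and*

$$|z_i-u_i|\lesssim\ell xe^{M/2},\qquad|T_M-\gamma|\lesssim\ell^3xe^{M/2}. \tag{B.4}$$

*If in addition $M>\ell/8$, then*

$$T_M=\gamma+k^{-1/2}Z[f]+O(x\ell^{-1/2}+\eta), \tag{B.5}$$

$$A_M(\theta_F)=\gamma+k^{-1/2}\gamma Z[f^\circ]+O(x\ell^{-1/2}+\eta)\qquad\text{if }\gamma<0. \tag{B.6}$$

*Proof.* The resolutions $M\le\ell/2$ have at most $\ell^2$ grid points in all. Let $\Omega_x$ be the event on which:

(a) $|S_{n+1}/n-1|\lesssim x$;

(b) at all these grid points, $|S_{k_i}-ke^{-u_i}-W(ke^{-u_i})|\lesssim\ell kx^2$ and $|Z(u_i)|\lesssim\ell k^{1/2}xe^{u_i/2}$;

(c) for the two resolutions in $(\ell/8,\ell/2]$, $\;|Z[f_M-f]|+|Z[f_M^\circ-f^\circ]|\lesssim k^{1/2}x\ell^{-1/2}$.

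Note that $kx^2\ge1$ and $\log k\le2\ell kx^2$. If the constants are large enough, then $P(\Omega_x^c)\le e^{-kx^2}$. For (a), this follows from Bernstein's inequality and $n\ge k$. For (b), use (B.3) and Gaussian tail bounds, applied also to $W(k_i)-W(ke^{-u_i})$. For (c), use (B.1).

Work on $\Omega_x$, with $M\le\ell/2$, so that $e^M\le x^{-1/2}$. By (3.3), (a) and (b),

$$z_i-u_i=\log(S_{n+1}/n)+k^{-1/2}Z(u_i)+O(\ell^2x^2e^M). \tag{B.7}$$

This gives the first bound in (B.4). As $u_i\ge2/\ell$, it also gives $z_i>0$, so that (3.1) applies at $t_{k_i}$.

Define $y_i=e^{-\gamma u_i}\{Q_i-h_\gamma(e^{u_i})\}$. Then

$$y_i=z_i-u_i+O(\ell^2x^{3/2}+\eta e^{u_i/4}),\qquad Y:=\max_i|y_i|\lesssim\ell xe^{M/2}.$$

We have the identity $Q_{i+1}-Q_i=e^{\gamma u_i}(h+qy_{i+1}-y_i)$. Since $MY$ is small, expansion of the logarithm yields

$$P_{M,i}=\gamma+\frac Mh\{q(y_{i+1}-y_i)-(y_i-y_{i-1})\}+O(M^3Y^2).$$

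In particular, $|P_{M,i}-\gamma|\lesssim M^2Y$. This proves the second bound in (B.4), because $T_M$ is a convex combination of the $P_{M,i}$. It also shows that $|T_2-\gamma|\lesssim\ell x$.

The derivative of $\nu_\gamma(u)$ with respect to $\delta$ is $O((1+u)e^{-u/2})$. Hence $\sum_i|\nu_{M,i}(T_2)-\nu_{M,i}(\gamma)|\lesssim\ell x$. Both sets of weights sum to one, so replacing the first by the second changes $T_M$ by $O(\ell xM^2Y)$. Therefore, for $M\ge4$,

$$T_M=\gamma+\sum_{i=1}^{M^2-1}f_{M,i}(y_{i+1}-y_i)+O(x^{4/3}).$$

Insert the expansion of $y_i$ and (B.7). The term $\log(S_{n+1}/n)$ cancels. Summing the errors by parts and using (B.1), we find

$$T_M=\gamma+k^{-1/2}Z[f_M]+O(x^{4/3}+\eta).$$

Now (c) gives (B.5).

Finally, let $\gamma<0$. Since $\omega_\gamma(0+)\le\omega_\gamma(t)\le t^{-\gamma-1/4}$, condition (3.1) gives

$$|\gamma|(\theta_F-Q_i)=e^{\gamma z_i}\{1+O(\eta e^{u_i/4})\}. \tag{B.8}$$

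Summation by parts and (B.1) yield $A_M(\theta_F)=\gamma\sum_if^\circ_{M,i}(z_{i+1}-z_i)+O(\eta)$. As $\sum_if^\circ_{M,i}(u_{i+1}-u_i)=1$, equation (B.6) follows from (B.7) and (c). $\square$

**Proof of Theorem 3.3.** First let $\eta\le x$, and work on $\Omega_x$. Let $M_*$ be the resolution in $(\ell/8,\ell/4]$. Then $M_*\ge4$ and $2M_*\le\log k$. We divide the terms of (2.1) into three groups.

For $4\le M\le M_*$, (B.4) gives

$$e^{3M}|T_M-T_{M/2}|\lesssim\ell^3xe^{7M/2}\le\ell^3x^{1/8}.$$

For small $x_0$, none of these terms is clipped, so together with $T_2$ they sum to $T_{M_*}$.

The term with $M=2M_*$ has absolute value at most $|T_{2M_*}-T_{M_*}|$. By (B.5), this is $O(x\ell^{-1/2}+\eta)$.

The remaining terms have $M>\ell/2$. By clipping, their sum is $O(e^{-3\ell/2})=O(x^{3/2})$.

Applying (B.5) to $T_{M_*}$, we conclude that on $\Omega_x$,

$$\widehat\gamma=\gamma+k^{-1/2}Z[f]+O(x\ell^{-1/2}+\eta). \tag{B.9}$$

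This is the assertion. If instead $x<\eta\le x_0$, apply (B.9) with $\eta$ in place of $x$. The error is then $O(\eta)$, outside an event of probability at most $e^{-k\eta^2}\le e^{-kx^2}$. $\square$

## References

Bahadur, R.R., 1960. On the asymptotic efficiency of tests and estimates. Sankhyā 22, 229–252.

Boucheron, S., Thomas, M., 2015. Tail index estimation, concentration and adaptivity. Electron. J. Statist. 9, 2751–2792.

Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I., 2016. Sub-Gaussian mean estimators. Ann. Statist. 44, 2695–2725.

Drees, H., 1995. Refined Pickands estimators of the extreme value index. Ann. Statist. 23, 2059–2080.

Drees, H., 1998. On smooth statistical tail functionals. Scand. J. Statist. 25, 187–210.

Drees, H., Ferreira, A., de Haan, L., 2004. On maximum likelihood estimation of the extreme value index. Ann. Appl. Probab. 14, 1179–1201.

Falk, M., 1995. Some best parameter estimates for distributions with finite endpoint. Statistics 27, 115–125.

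Gösgens, M., van Parys, B.P.G., Zwart, B., 2026. Large and moderate deviations for conservative tail-index estimation. arXiv:2609.31127.

de Haan, L., Ferreira, A., 2006. Extreme Value Theory: An Introduction. Springer, New York.

Hoeffding, W., 1965. Asymptotically optimal tests for multinomial distributions. Ann. Math. Statist. 36, 369–401.

Komlós, J., Major, P., Tusnády, G., 1976. An approximation of partial sums of independent r.v.'s, and the sample d.f. II. Z. Wahrsch. Verw. Gebiete 34, 33–58.

Pickands, J., 1975. Statistical inference using extreme order statistics. Ann. Statist. 3, 119–131.

Segers, J., 2002. Generalized Pickands estimators for the extreme value index. Preprint of October 10, 2002, whose numbering is used here. Published in J. Statist. Plann. Inference 128 (2005), 381–396.

Smith, R.L., 1987. Estimating tails of probability distributions. Ann. Statist. 15, 1174–1207.

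Zhou, C., 2010. The extent of the maximum likelihood estimator for the extreme value index. J. Multivariate Anal. 101, 971–983.
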